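\documentclass[letterpaper,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{State Amplification\\ with Non-Gaussian State Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender with noisy noncausal knowledge of the i.i.d.\ additive state of a Gaussian channel communicates a message and helps the receiver estimate the state. In the jointly Gaussian case at high power, some positive rate is known to cost nothing in distortion. The largest such rate is determined here at every power, for every state of finite variance and every observation that almost surely leaves the state uncertain. If the state has a positive density and is observed in independent additive noise of finite positive variance, this rate is zero at all powers unless the observation noise is Gaussian. For a Gaussian state and any such non-Gaussian noise, the optimal distortion at rate $R$ nats and power $P$ exceeds its infinite-power limit by $(c+o(1))e^{2R}/P$ as $e^{2R}/P\to0$, with an explicit constant $c>0$.
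\end{abstract}

\section{Introduction}

Consider a receiver that hears the sum of a transmitted signal, a random state, and Gaussian noise. It must decode a message and reconstruct the state with small mean square error. The sender sees a noisy version of the state sequence in advance and has one power budget for both tasks.

For a perfectly observed Gaussian state, Sutivong \emph{et al.}~\cite{Sutivong} found the optimal tradeoff, in which every increase in rate raises the distortion. Gaussian observation noise changes the picture. Tian~\cite{Tian} showed that without a message, power beyond a finite threshold is useless. Bandemer, Tian, and Shamai~\cite{BTS,TBS} added a message, gave inner and outer bounds, and observed that at high power a positive rate is compatible with the minimum distortion. We call such a rate \emph{free}. Xu \emph{et al.}~\cite{Xu} later determined the exact region of this jointly Gaussian model, so no gap remains there.

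In this work, we ask how far power saturation and free rates extend beyond the jointly Gaussian model. We keep the channel noise Gaussian and assume that the state has finite variance and almost surely remains uncertain given the observation. We prove three results.
\begin{enumerate}
\item The free rates have a single-letter characterization at every power (Theorems~\ref{thm:ib1} and~\ref{thm:ob1}). Either no rate is free at any power, or all but a bounded part of the capacity is free at all large powers. The finiteness of one entropy decides which (Corollary~\ref{cor:dich}).
\item Suppose that the state has a positive density and is observed in independent additive noise of finite positive variance. Then power saturates, and free rates exist, if and only if that noise is Gaussian (Corollary~\ref{cor:gauss}).
\item For a Gaussian state and every such non-Gaussian noise, the excess distortion is asymptotic to $c\,e^{2R}/P$ as $e^{2R}/P\to0$ (Theorems~\ref{thm:ib2} and~\ref{thm:ob2}). The constant $c>0$ is given in~\eqref{eq:c}. The noise need not have a density.
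\end{enumerate}

The outer bounds come from varying one received symbol while the others are held fixed. A receiver that nearly attains the posterior mean of the state must then nearly know the whole posterior distribution. Analog signaling can supply an exponential tilt of this distribution, but everything else about it has to be decoded.

The rate formula in the first result is related to those of Sumszyk and Steinberg~\cite{Sumszyk} and Grover \emph{et al.}~\cite{Grover}, where the receiver must recover the sum of input and state and that sum becomes the auxiliary random variable; see also Chia \emph{et al.}~\cite{Chia}. Here the distortion stays positive, and the variable to be recovered is identified by the converse. The constant $c$ contains a geometric mean of local error weights, as is familiar from high-resolution source coding~\cite{Linder,Misra}.

Section~\ref{sec:def} sets up the problem. Section~\ref{sec:ib} gives two inner bounds, and Section~\ref{sec:ob} gives the matching outer bounds. Section~\ref{sec:ex} contains examples. Logarithms are natural, and the entropy $H$ of a random variable that is not discrete is infinite.

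\section{Problem definition}\label{sec:def}

The channel output at time $i$ is
\[
Y_i=X_i+S_i+Z_i .
\]
The state--observation pairs $(S_i,V_i)$ are i.i.d., with $V_i$ in a Polish space. The noise $Z_i\sim\N(0,N)$, $N>0$, is i.i.d.\ and independent of them. Throughout the paper we assume
\begin{equation}
\E S^2<\infty,\qquad \Var(S|V)>0\ \text{ almost surely}. \tag{A}\label{eq:A}
\end{equation}

A code of length $n$ and rate $R$ has a message $M$ that is uniform on at least $e^{nR}$ values and independent of these sequences. The encoder maps $(M,V^n)$ to $X^n$ subject to $\frac1n\sum_i\E X_i^2\le P$, where $P>0$. The decoder maps $Y^n$ to $(\hat M,\hat S^n)$. A pair $(R,D)$ with $R\ge0$ is achievable if, along some sequence of codes, $\mathsf P\{\hat M\ne M\}\to0$ and $\limsup\frac1n\sum_i\E(S_i-\hat S_i)^2\le D$. Let $D(R,P)$ be the least $D$ for which $(R,D)$ lies in the closure of the achievable set, or $\infty$ if there is none. A rate $R>0$ is \emph{free at power $P$} if $D(R,P)=D(0,P)$.

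It is convenient to restate the estimation task in terms of $T=S+Z$. Fix a version of $P_{S|V}$ that is never a point mass. Given $V=v$, the variable $T$ has a density $p(t|v)>0$, and
\[
\varphi(v,t)=\E[S\,|\,V=v,T=t]=N\frac{\partial}{\partial t}\log\int e^{st/N-s^2/2N}\,P_{S|V}(ds|v).
\]
Let $D_0=\E(S-\varphi(V,T))^2$. Since $\hat S_i$ is a function of $(M,V^n,T^n)$, orthogonality gives
\begin{equation}
\E(S_i-\hat S_i)^2=D_0+\E(\varphi(V_i,T_i)-\hat S_i)^2. \label{eq:orth}
\end{equation}
Thus $D(R,P)\ge D_0$.

The function $\varphi(v,\cdot)$ is strictly increasing, because its derivative is $\Var(S|V=v,T=t)/N$. Define the center of a continuous strictly increasing function $f$ as the point where $\arctan f$ equals the average of its limits at $\pm\infty$. Let $-A$ be the center of $\varphi(V,\cdot)$, and let $K=\varphi(V,\cdot-A)$, a random element of $C(\Real)$ with center $0$. Then
\begin{equation}
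\varphi(V,t)=K(t+A). \label{eq:KA}
\end{equation}
We call $K$ the \emph{shape} and $A$ the \emph{offset}. Both are Borel functions of $V$. By uniqueness of Laplace transforms, $v$ and $v'$ have the same shape if and only if
\begin{equation}
P_{S|V}(ds|v')\propto e^{as}P_{S|V}(ds|v)\quad\text{for some }a\in\Real. \label{eq:tilt}
\end{equation}
We also use the random function
\begin{equation}
\Phi(r)=\varphi(V,T+r)=K(T+A+r). \label{eq:Phi}
\end{equation}
Its center is $-(T+A)$, so $\Phi$ and $(K,T+A)$ determine each other.

The high-power results concern the model of~\cite{BTS} with only the law of the observation noise changed:
\begin{equation}
S\sim\N(0,Q),\quad V=S+U,\quad U\text{ independent of }S\text{ and not Gaussian},\quad 0<\Var U<\infty, \tag{B}\label{eq:B}
\end{equation}
where $Q>0$. For the rest of this section assume~\eqref{eq:B}, which implies~\eqref{eq:A}. Put $\kappa=Q/(Q+N)$ and $\sigma^2=QN/(Q+N)$. Then $W=S-\kappa T\sim\N(0,\sigma^2)$, and
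\[
\Theta=V-\kappa T=U+W
\]
is independent of $T$. With $m(\theta)=\E[U|\Theta=\theta]$, we have
\begin{equation}
\varphi(v,t)=v-m(v-\kappa t),\qquad \Phi(r)=V-m(\Theta-\kappa r). \label{eq:m}
\end{equation}
The posterior variance is $\Gamma=\Var(S|V,T)=\sigma^2m'(\Theta)$. Define
\begin{equation}
w(v)=\min_{b\in\Real}\E\bigl[(1-b\,m'(\Theta))^2\,\big|\,V=v\bigr]=\frac{\Var(\Gamma|V=v)}{\E[\Gamma^2|V=v]}, \label{eq:w}
\end{equation}
and let $b(v)$ be the minimizer. The following facts are proved in Appendix~\ref{app:m}.

\begin{lem}\label{lem:m}
Under~\eqref{eq:B}, the function $m$ is real analytic, $0<m'(\theta)\le\E(\theta-U)^2/\sigma^2$, and $m'$ is not constant on any interval. The functions $b$ and $w$ are continuous, and $e^{-c_1(1+v^2)}\le w(v)\le1$ for some constant $c_1$.
\end{lem}

For some noise laws, $m'$ is periodic. In that case let $\tau>0$ be its least period, let $\delta=m(\tau)-m(0)>0$, and let $J=\fl{V/\delta}$. Otherwise set $\tau=\delta=J=0$. In both cases,
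\begin{equation}
m(x+s)-m(x)=a\ \text{ for all }x\quad\Longleftrightarrow\quad (a,s)\in\mathbb Z\cdot(\delta,\tau). \label{eq:sym}
\end{equation}
By~\eqref{eq:m} and~\eqref{eq:sym}, $\Phi$ and $(V-J\delta,\Theta-J\tau)$ determine each other. Let
\[
H_*=H(J\,|\,V-J\delta,\Theta-J\tau)=H(J|\Phi).
\]
This is finite because $\E J^2<\infty$, and it is zero unless $m'$ is periodic. Finally, define
\begin{equation}
c=(Q+N)\,\frac{e^{2h(\Theta)}}{2\pi e}\,\exp\bigl(\E\log w(V)-2H_*\bigr). \label{eq:c}
\end{equation}
Lemma~\ref{lem:m} gives $0<c<\infty$.

We use two consequences of the joint lower semicontinuity of relative entropy under weak convergence on Polish spaces~\cite{Posner}. First, mutual information is lower semicontinuous under convergence in law. Second, differential entropy on $\Real^k$ is upper semicontinuous along sequences that converge in law and have bounded second moments. To see the latter, take relative entropy with respect to a product Laplace density and note that first absolute moments converge.

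\section{Inner bounds}\label{sec:ib}

Both inner bounds use Gelfand--Pinsker coding~\cite{GP} followed by estimation from the decoded codeword, as in~\cite{BTS,Minero}. We need this known scheme for general alphabets, and obtain it from the construction of Li and Anantharam~\cite{Li}.

\begin{lem}\label{lem:code}
Let $\ell\ge1$, let $B$ take values in a Polish space, and let $(B,X^\ell)\to V^\ell\to(S^\ell,Z^\ell)$ be a Markov chain with $\E\|X^\ell\|^2\le\ell P$. If $0\le\ell R\le I(B;Y^\ell)-I(B;V^\ell)$, then
\[
D(R,P)\le\tfrac1\ell\E\bigl\|S^\ell-\E[S^\ell|B,Y^\ell]\bigr\|^2 .
\]
\end{lem}

\begin{proof}
We take $\ell=1$; in general, treat $\ell$ channel uses as one. Note that $I(B;Y)\le I(X+S;Y)<\infty$.

It suffices to treat $R<I(B;Y)-I(B;V)$. Indeed, on an independent event of probability $\alpha$, recorded in $B$, we may replace $(B,X)$ by $B=X\sim\N(0,P)$ independent of $V$. The information difference then strictly exceeds $(1-\alpha)R$, and the mean square error grows by at most $\alpha\E S^2$. Now let $\alpha\to0$.

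\subsubsection*{Codebook generation}
Let $M$ have $\lceil e^{nR}\rceil$ values, and let $\mu=P_B^n\times P_M$. Draw a Poisson process $\{(a_j,t_j)\}$ whose intensity is the product of $\mu$ and Lebesgue measure on $\Real_+$. For a probability measure $\nu\ll\mu$, let $\Pi_\nu$ be the $a_j$ that minimizes $t_j/(d\nu/d\mu)(a_j)$. Then $\Pi_\nu\sim\nu$~\cite[Sec.~II]{Li}.

\subsubsection*{Encoding}
Let $\nu$ be the product of $P^n_{B|V}(\cdot|V^n)$ and the unit mass at $M$. The sender selects $(B^n,M)=\Pi_\nu$ and draws $X_i$ from $P_{X|B,V}(\cdot|B_i,V_i)$ using independent seeds. The tuples $(S_i,V_i,B_i,X_i,Y_i)$ are i.i.d.\ with the prescribed law.

\subsubsection*{Decoding and analysis of the probability of error}
The receiver selects $(\hat B^n,\hat M)=\Pi_{\nu'}$, where $\nu'=P^n_{B|Y}(\cdot|Y^n)\times P_M$. The pair $(M,V^n)$ is independent of the Poisson process, and $Y^n$ is conditionally independent of the process given $(M,V^n,\Pi_\nu)$. Under these conditions, the conditional Poisson matching lemma~\cite[Lemma~2]{Li} gives
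\[
\mathsf P\{\Pi_{\nu'}\ne\Pi_\nu\}\le\E\min\{1,(d\nu/d\nu')(\Pi_\nu)\}.
\]
The logarithm of the density ratio, divided by $n$, converges in probability to $R+I(B;V)-I(B;Y)<0$. Hence the error probability vanishes.

\subsubsection*{Estimation and analysis of estimation error}
Let $\hat S_i=\hat s(\hat B_i,Y_i)$, where $\hat s$ is a bounded function arbitrarily close to $\E[S|B,Y]$ in $L^2$. The empirical power, the empirical distortion, and the error indicator converge in probability to $\E X^2$, $\E(S-\hat s(B,Y))^2$, and $0$. They are uniformly integrable, so they also converge in $L^1$. The same is then true of their conditional means given the Poisson process and the seeds. We can therefore fix realizations along which all three conditional means converge. The resulting deterministic codes have power at most $P+o(1)$, and appending $o(n)$ silent channel uses restores the power constraint.
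\end{proof}

\begin{thm}\label{thm:ib1}
Assume~\eqref{eq:A} and let $R\ge0$. Then $D(R,P)=D_0$ if
\begin{equation}
R\le I(K,X-A;Y)-I(K,X-A;V) \label{eq:free}
\end{equation}
for some $P_{X|V}$ with $\E X^2\le P$, where $X\to V\to T$ and $Y=X+T$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:code} with $B=(K,X-A)$. By~\eqref{eq:KA}, $\varphi(V,T)=K(Y-(X-A))$ is a function of $(B,Y)$.
\end{proof}

When the shape is not discrete, the right side of~\eqref{eq:free} is $-\infty$. The second scheme describes the observation approximately and corrects part of the description error with an analog signal.

\begin{thm}\label{thm:ib2}
Assume~\eqref{eq:B}. As $e^{2R}/P\to0$ with $R\ge0$,
\[
D(R,P)\le D_0+(c+o(1))\,e^{2R}/P .
\]
\end{thm}

\begin{proof}
Fix $L>0$. Put $\beta(v)=b(v)$ and $\rho(v)=w(v)^{-1/2}$ for $|v|\le L$, and put $\beta(v)=0$ and $\rho(v)=1$ otherwise. Both functions are bounded, and for all $v$,
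\begin{equation}
\rho(v)^2\,\E\bigl[(1-\beta(v)m'(\Theta))^2\,\big|\,V=v\bigr]=1. \label{eq:norm}
\end{equation}
For $0<\eps\le1$ and an independent $\xi\sim\N(0,1)$, define
\[
F=\sqrt\eps\,\rho(V)\xi,\qquad B_1=V-J\delta+F,\qquad X_a=\frac{(1-\beta(V))F+J(\tau-\delta)}{\kappa}.
\]
The power $P_a=\E X_a^2$ is bounded uniformly in $\eps$. For $P>P_a$, let $\tilde X\sim\N(0,P-P_a)$ be independent of everything else, and set
\[
X=\tilde X+X_a,\qquad B=(B_1,\tilde X).
\]

From $(B,Y)$ the receiver computes
\begin{align*}
B_2&=B_1-\kappa(Y-\tilde X)=\Theta-J\tau+\beta(V)F,\\
\hat S&=B_1-m(B_2)=V+F-m(\Theta+\beta(V)F),
\end{align*}
where the last step uses~\eqref{eq:sym}. Since $\varphi(V,T)=V-m(\Theta)$, as $\eps\to0$ we have
\[
\frac{\hat S-\varphi(V,T)}{\sqrt\eps}\longrightarrow\rho(V)\,\xi\,\bigl(1-\beta(V)m'(\Theta)\bigr)
\]
pointwise. Whenever $\beta(V)\ne0$, we have $|\Theta|\le L+|T|$. By Lemma~\ref{lem:m}, the left side is therefore dominated by a constant times $|\xi|(1+T^2+\xi^2)$, which is square integrable. Orthogonality and~\eqref{eq:norm} now give
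\begin{equation}
\E(S-\hat S)^2=D_0+(1+o(1))\,\eps. \label{eq:ibD}
\end{equation}

For the rate, note that $h(Y|B)=h(B_2|B_1)-\log\kappa$ and $I(B;V)=h(B_1)-h(F|V)$. Thus
\[
I(B;Y)-I(B;V)=h(Y)+h(F|V)-h(B_1,B_2)+\log\kappa .
\]
Here $h(Y)\ge h(\tilde X)$ and $h(F|V)=\frac12\log(2\pi e\eps)+\E\log\rho(V)$. Moreover,
\begin{align*}
\limsup_{\eps\to0}h(B_1,B_2)&\overset{\text{(a)}}{\le}h(V-J\delta,\Theta-J\tau)\\
&=h(V,\Theta|J)+I(J;V-J\delta,\Theta-J\tau)\\
&\overset{\text{(b)}}{=}h(V,\Theta)-H_*\\
&=h(\Theta)+\tfrac12\log(2\pi e(Q+N))+\log\kappa-H_*,
\end{align*}
where (a) is upper semicontinuity, and (b) holds because $J$ is a function of $V$. Let $c_L$ be the constant~\eqref{eq:c} with $\E\log w(V)$ replaced by $\E[\mathbf 1\{|V|\le L\}\log w(V)]$. We have shown that
\begin{equation}
I(B;Y)-I(B;V)\ge\tfrac12\log\frac{(P-P_a)\eps}{c_L}-o(1). \label{eq:ibR}
\end{equation}

The $o(1)$ terms in~\eqref{eq:ibD} and~\eqref{eq:ibR} do not depend on $P$. Fix $\eta>0$ and choose $\eps=(1+\eta)c_Le^{2R}/P$. As $e^{2R}/P\to0$, we have $\eps\to0$ and $P\to\infty$, so the right side of~\eqref{eq:ibR} eventually exceeds $R$. Lemma~\ref{lem:code} gives $\limsup Pe^{-2R}(D(R,P)-D_0)\le(1+\eta)c_L$. Let $\eta\to0$ and $L\to\infty$.
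\end{proof}

\begin{remark}
The analog term removes as much of the description error $F$ as the sender can predict. The ideal gain is $\beta=1/m'(\Theta)$, but the sender does not know $\Theta$. For Gaussian $U$, the function $m'$ is constant, so the cancellation is exact and $w\equiv0$.
\end{remark}

\section{Outer bounds}\label{sec:ob}

We now show that neither inner bound can be improved. Let $L^0$ be the Polish space of measurable functions on $\Real$, modulo null sets, with the metric $\dist(f,g)=\int\min\{1,|f-g|\}\,d\gamma$, where $\gamma=\N(0,1)$. The inclusion of $C(\Real)$ in $L^0$ is a Borel isomorphism onto its image~\cite[Cor.~15.2]{Kechris}, so we may view $\Phi$ as an element of either space. For a random element $G$ of $L^0$, jointly distributed with $(V,T)$, define
\[
d(G)=\E\int(\Phi(r)-G(r))^2\,p(T+r|V)\,dr .
\]

\begin{lem}\label{lem:G}
Assume~\eqref{eq:A}.
\begin{enumerate}
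\item If $D(R,P)\le D_0+\eps$, then for each $\eta>0$ there is a pair $(X,G)$, jointly distributed with $(V,T)$, such that $X\to V\to T$, $\E X^2\le P$, $d(G)\le\eps+\eta$, and, with $Y=X+T$,
\begin{equation}
R-\eta\le h(Y)-h(T|V)-I(V;Y,G). \label{eq:obR}
\end{equation}
\item If $d(G_k)\to0$, then $\E\dist(G_k,\Phi)\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
By Fano's inequality, there is a code with $I(M;Y^n)\ge n(R-\eta)$ and distortion at most $D_0+\eps+\eta$. Let $\hat s_i$ be its $i$th estimation function, and define
\[
G_i(r)=\hat s_i(Y_1,\dots,Y_{i-1},Y_i+r,Y_{i+1},\dots,Y_n).
\]
Condition on $M$, $V^n$, and all $T_j$ with $j\ne i$. This fixes $X^n$ and all $Y_j$ with $j\ne i$, so $\hat S_i=g(T_i)$ for a fixed function $g$. The conditional density of $T_i$ is $p(\cdot|V_i)$. Hence the conditional mean of $(\varphi(V_i,T_i)-\hat S_i)^2$ is
\[
\int(\varphi(V_i,t)-g(t))^2p(t|V_i)\,dt=\int(\varphi(V_i,T_i+r)-G_i(r))^2p(T_i+r|V_i)\,dr .
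\]
Let $(X,V,T,G)$ be $(X_i,V_i,T_i,G_i)$ at an independent, uniformly chosen time. The Markov chain and the power constraint hold, and~\eqref{eq:orth} gives $d(G)\le\eps+\eta$.

We split the information in the output between message and observation, as in~\cite{Sutivong,BTS}:
\begin{align*}
I(M;Y^n)&=I(M,V^n;Y^n)-I(V^n;Y^n|M)\\
&\overset{\text{(a)}}{\le}h(Y^n)-nh(T|V)-\sum_{i=1}^nI(V_i;Y^n)\\
&\overset{\text{(b)}}{\le}n\bigl(h(Y)-h(T|V)-I(V;Y,G)\bigr).
\end{align*}
Step (a) uses the independence of $M,V_1,\dots,V_n$. Step (b) uses subadditivity and concavity of entropy, the fact that $(Y_i,G_i)$ is a function of $Y^n$, and the independence of $V$ from the chosen time. This proves the first part.

For the second part, split the real line according to whether $p(T+r|V)<a$, where $a>0$. The Cauchy--Schwarz inequality gives
\[
\E\dist(G_k,\Phi)\le\E\gamma\{r:p(T+r|V)<a\}+\sqrt{d(G_k)/a}.
\]
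The first term does not depend on $k$, and it vanishes as $a\to0$ because $p>0$.
\end{proof}

\begin{thm}\label{thm:ob1}
Assume~\eqref{eq:A} and let $R\ge0$.
\begin{enumerate}
\item If $D(R,P)=D_0$, then~\eqref{eq:free} holds for some $P_{X|V}$ with $\E X^2\le P$.
\item If $D_0<D(R,P)<\infty$, then $D(R',P)<D(R,P)$ whenever $0\le R'<R$.
\end{enumerate}
Consequently, a rate $R>0$ is free at power $P$ if and only if it satisfies the condition of Theorem~\ref{thm:ib1}.
\end{thm}

\begin{proof}
For the first part, take $(X_k,G_k)$ from Lemma~\ref{lem:G} with $\eps=0$ and $\eta=1/k$, and let $Y_k=X_k+T$. The map
\[
v\mapsto\bigl(\varphi(v,\cdot),p(\cdot|v)\bigr)\in C(\Real)\times L^1(\Real)
\]
is Borel. It is therefore continuous for some Polish topology on the observation space that has the same Borel sets~\cite[Thm.~13.11]{Kechris}. We use that topology.

The laws of $(V,X_k)$ are tight. Along a subsequence they converge to the law of a pair $(V,X)$ with $\E X^2\le P$. For every bounded continuous $f$, the function $(v,x)\mapsto\int f(v,x,t)p(t|v)\,dt$ is bounded and continuous. Hence $(V,X_k,T)$ converges in law to $(V,X,T)$, where $X\to V\to T$.

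Since $\Phi$ is a continuous function of $(V,T)$, the second part of Lemma~\ref{lem:G} shows that $(V,Y_k,G_k)$ converges in law to $(V,Y,\Phi)$, where $Y=X+T$. The two semicontinuity properties turn~\eqref{eq:obR} into
\[
R\le h(Y)-h(T|V)-I(V;Y,\Phi)=I(X,V;Y)-I(V;Y,\Phi).
\]
Let $B=(K,X-A)$. The pairs $(X,V)$ and $(B,V)$ determine each other. So do $(Y,\Phi)$ and $(Y,B)$, by~\eqref{eq:Phi} and the identity $T+A=Y-(X-A)$. Therefore
\[
R\le I(B,V;Y)-I(V;Y,B)=I(B;Y)-I(B;V),
\]
which is~\eqref{eq:free}.

For the second part, we spend the spare rate on describing a small fraction of the symbols accurately. Write $D=D(R,P)$ and $a=(D-D_0)/2$. Finite sums of products of an indicator function of $v$ and a bounded Lipschitz function of $t$ are dense in $L^2(P_{V,T})$. Hence there are a finite-valued function $[V]$ of $V$, an estimator $\psi$, and a step size $\Delta>0$ such that
\[
\E(S-\psi([V],T'))^2\le D_0+a=D-a
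\]
for every random variable $T'$ with $|T'-T|\le\Delta$.

Take a code of some length $\ell$ with $I(M;Y^\ell)\ge\ell(R-\eta)$ and distortion at most $D+\eta$. Mark each time independently with probability $\alpha$. Let $B$ consist of $M$, the marks, and the pairs $([V_i],\fl{X_i/\Delta})$ at the marked times. By concavity and the power constraint, the average entropy of these $\ell$ pairs is at most a finite constant $H_0$ that does not depend on the code. Thus
\[
I(B;Y^\ell)-I(B;V^\ell)\ge\ell(R-\eta-\alpha H_0).
\]
Use the estimate $\psi([V_i],Y_i-\Delta\fl{X_i/\Delta})$ at marked times and the original estimate elsewhere. The distortion is at most $D+\eta-\alpha a$. Fix $\alpha\in(0,1)$ with $\alpha H_0<R-R'$, apply Lemma~\ref{lem:code}, and let $\eta\to0$. This gives $D(R',P)\le D-\alpha a$.

Finally, $D_0\le D(0,P)<\infty$. By the second part, $R>0$ is free exactly when $D(R,P)=D_0$.
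\end{proof}

\begin{cor}\label{cor:dich}
Assume~\eqref{eq:A}.
\begin{enumerate}
\item If $H(K,\fl A)<\infty$, there is a constant $c_0$ such that $D(R,P)=D_0$ for all large $P$ and all $0\le R\le\frac12\log P-c_0$.
\item If $H(K,\fl A)=\infty$, then for every $P$ we have $D(0,P)>D_0$, and $D(R,P)$ is strictly increasing in $R$ wherever it is finite.
\end{enumerate}
\end{cor}

\begin{proof}
In the first case, take an independent $\tilde X\sim\N(0,P-1)$, and put $X=\tilde X+A-\fl A$ and $B=(K,\fl A,\tilde X)$. Then $\varphi(V,T)=K(Y-\tilde X+\fl A)$ is a function of $(B,Y)$. Also
\[
I(B;Y)-I(B;V)\ge I(\tilde X;Y)-H(K,\fl A)\ge\tfrac12\log\frac{P-1}{\E(|T|+1)^2}-H(K,\fl A),
\]
so Lemma~\ref{lem:code} applies.

For the second case, suppose that $D(0,P)=D_0$. Theorem~\ref{thm:ob1} gives an input for which $B=(K,X-A)$ satisfies $I(B;V)\le I(B;Y)<\infty$. Since $K$ is a function of $B$ and also of $V$, we have $H(K)=I(K;K)<\infty$. In particular, $K$ is discrete. The integer $\fl A-\fl{A-X}$ has absolute value at most $|X|+1$, so its entropy is finite. Hence
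\[
H(K,\fl A)\le I(B;V)+H(\fl A\,|\,B)\le I(B;V)+H(\fl A-\fl{A-X})<\infty,
\]
a contradiction. Strict monotonicity follows from the second part of Theorem~\ref{thm:ob1}.
\end{proof}

\begin{cor}\label{cor:gauss}
Let $S$ have finite variance and an everywhere positive density. Let $V=S+U$, where $U$ is independent of $S$ and $0<\Var U<\infty$. Then the first case of Corollary~\ref{cor:dich} holds if and only if $U$ is Gaussian.
\end{cor}

\begin{proof}
If $U$ is Gaussian with variance $\sigma_u^2$, then $P_{S|V}(ds|v)$ is proportional to $e^{sv/\sigma_u^2}$ times a fixed measure. Thus $K$ is constant, and $A$ equals $NV/\sigma_u^2$ plus a constant. Since $\E A^2<\infty$, the entropy is finite.

In general, $P_{S|V}(ds|v)\propto p_S(s)P_{v-U}(ds)$ for almost every $v$. Because $p_S>0$, condition~\eqref{eq:tilt} does not depend on $p_S$, and we may test it with a Gaussian state. If $U$ is not Gaussian, \eqref{eq:m} and~\eqref{eq:sym} show that it forces $v'-v\in\delta\mathbb Z$. As $V$ has a density, the law of $K$ has no atoms. Hence $H(K)=\infty$.
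\end{proof}

To make the second outer bound quantitative, we place a grid on $(V,\Theta)$. For $\Delta>0$, write $x_\Delta=\Delta\fl{x/\Delta}$ and $C_\Delta=(V_\Delta,\Theta_\Delta)$. The entropy $H(C_\Delta)$ is finite under~\eqref{eq:B}. Appendix~\ref{app:local} proves the following.

\begin{lem}\label{lem:local}
Assume~\eqref{eq:B}. For all sufficiently small $\Delta>0$ there are finite constants $\omega_\Delta$, with $\liminf_{\Delta\to0}\omega_\Delta\ge\E\log w(V)$, such that for every $\eps>0$ and every $G$ with $d(G)\le\eps$,
\[
h(V|G,C_\Delta)\le\tfrac12\log(2\pi e\eps)-\tfrac12\omega_\Delta .
\]
\end{lem}

\begin{thm}\label{thm:ob2}
Assume~\eqref{eq:B}. There is a constant $c'>0$, depending only on $Q$, $N$, and the law of $U$, such that for all $R\ge0$ and $P>0$,
\begin{equation}
D(R,P)\ge D_0+\frac{c'\,e^{2R}}{(\sqrt P+\sqrt{Q+N})^2}. \label{eq:allP}
\end{equation}
Moreover, as $e^{2R}/P\to0$ with $R\ge0$,
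\begin{equation}
D(R,P)=D_0+(c+o(1))\,\frac{e^{2R}}{P}. \label{eq:sharp}
\end{equation}
\end{thm}

\begin{proof}
Let $\eps=D(R,P)-D_0$, which we may assume finite, and let $P_+=(\sqrt P+\sqrt{Q+N})^2$. Take $(X,G)$ from Lemma~\ref{lem:G} and fix a small $\Delta$. We have
\begin{align*}
h(Y)&\le\tfrac12\log(2\pi eP_+),\\
I(V;Y,G)&\ge I(V;G)\ge h(V)-h(V|G,C_\Delta)-H(C_\Delta|G),\\
h(V)+h(T|V)&=h(\Theta)+\tfrac12\log(2\pi e(Q+N)).
\end{align*}
Inserting these relations and Lemma~\ref{lem:local} into~\eqref{eq:obR} gives
\begin{equation}
\eps+\eta\ge\frac{e^{2(R-\eta)}}{P_+}\,(Q+N)\,\frac{e^{2h(\Theta)}}{2\pi e}\,\exp\bigl(\omega_\Delta-2H(C_\Delta|G)\bigr). \label{eq:master}
\end{equation}
Bounding $H(C_\Delta|G)$ by $H(C_\Delta)$ and letting $\eta\to0$ proves~\eqref{eq:allP}.

Now take any sequence with $e^{2R_k}/P_k\to0$. The excess distortions $\eps_k$ are positive by~\eqref{eq:allP} and tend to zero by Theorem~\ref{thm:ib2}. Choose $\eta_k=\eps_k/k$, and let $G_k$ be the corresponding random functions. By Lemma~\ref{lem:G}, $(C_\Delta,G_k)$ converges in law to $(C_\Delta,\Phi)$. Since $H(C_\Delta)<\infty$, lower semicontinuity of mutual information gives
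\[
\limsup_{k\to\infty}H(C_\Delta|G_k)\le H(C_\Delta|\Phi)\le H(J|\Phi)=H_* .
\]
The second inequality holds because $(J,\Phi)$ determines $(V,\Theta)$. Also $P_k\to\infty$, so $P_+/P\to1$ along the sequence. Thus~\eqref{eq:master} yields
\[
\liminf_{k\to\infty}P_ke^{-2R_k}\eps_k\ge c\,\exp\bigl(\omega_\Delta-\E\log w(V)\bigr).
\]
Letting $\Delta\to0$ and combining with Theorem~\ref{thm:ib2} proves~\eqref{eq:sharp}.
\end{proof}

\section{Examples and Concluding remarks}\label{sec:ex}

The numerical examples of~\cite{BTS} use $Q=10$, $N=1$, and Gaussian observation noise with $\sigma_u^2=1$. The input $X=NV/\sigma_u^2$ makes $(K,X-A)$ constant, so $D_0$ is attained with power $11$. The example with $P=77$ exhibits a free rate. By Corollary~\ref{cor:gauss}, this feature disappears, at that power and at every other, when the observation noise is replaced by any non-Gaussian noise of unit variance.

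If $U$ is bounded, then $m$ is bounded, so $m'$ is not periodic and $H_*=0$. For $U=\pm a$ with equal probabilities, $m(\theta)=a\tanh(a\theta/\sigma^2)$, and the weight in~\eqref{eq:c} is
\[
w(v)=1-\frac{\E[\sech^2(a\Theta/\sigma^2)\,|\,V=v]^2}{\E[\sech^4(a\Theta/\sigma^2)\,|\,V=v]} .
\]
The periodic case occurs, for instance, when $U$ is a discrete Gaussian on a lattice. Formally setting $U=0$ in the first expression of~\eqref{eq:w} gives $w=1$, and with $H_*=0$ we get $c=QN$. This agrees with the high-power limit of the region in~\cite{Sutivong}.

Free rates do occur in other non-Gaussian models. Any finite-valued observation satisfying~\eqref{eq:A} falls under the first case of Corollary~\ref{cor:dich}. So does a state $S=\pm1$ observed in Laplace noise. There the shape is always $\tanh(t/N)$, and the offset is $N/2$ times the posterior log-odds, which is bounded. Some assumption on the state is thus needed in Corollary~\ref{cor:gauss}.

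The results determine the free rates at every power under~\eqref{eq:A}, and the leading term of the excess distortion under~\eqref{eq:B}. The convergence in~\eqref{eq:sharp} is for a fixed noise law. The rest of the tradeoff curve at finite power remains open for non-Gaussian observations.

\appendix

\subsection{Properties of $m$ and $w$}\label{app:m}

We prove Lemma~\ref{lem:m}. The function
\[
\Lambda(\theta)=\log\int e^{u\theta/\sigma^2-u^2/2\sigma^2}P_U(du)
\]
is finite and real analytic on $\Real$. It satisfies $m=\sigma^2\Lambda'$ and $\sigma^2m'(\theta)=\Var(U|\Theta=\theta)>0$. Furthermore,
\[
\Var(U|\Theta=\theta)\le\frac{\E\bigl[(\theta-U)^2e^{-(\theta-U)^2/2\sigma^2}\bigr]}{\E e^{-(\theta-U)^2/2\sigma^2}}\le\E(\theta-U)^2,
\]
because a random variable has nonpositive covariance with a decreasing function of itself.

The next step is the classical characterization of linear conditional means. If $m'$ were constant on an interval, then $\Lambda$ would be quadratic. The measure $e^{-u^2/2\sigma^2}P_U(du)$ would be a multiple of a Gaussian law, and $U$ would be Gaussian. This is excluded by~\eqref{eq:B}.

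Let $f$ be the density of $\kappa T\sim\N(0,\kappa Q)$. The conditional density of $\Theta$ given $V=v$ is
\[
q(\theta|v)=p_\Theta(\theta)f(v-\theta)/p_V(v),
\]
which is positive and jointly continuous. For $j=1,2$, the function $m'(\theta)^jf(v-\theta)$ is bounded, uniformly over $v$ in a compact set. By dominated convergence, $\E[m'(\Theta)^j|V=v]$ is continuous in $v$, and hence so are $b$ and $w$.

Since $p_V\le f(0)$, there is a constant $c_2$ such that
\begin{equation}
q(\theta|v)\ge e^{-c_2(1+v^2)}\qquad\text{for }|\theta|\le2. \label{eq:qlow}
\end{equation}
Thus $w(v)\ge e^{-c_2(1+v^2)}\min_b\int_{-1}^1(1-bm'(x))^2dx$. The minimum is positive because $m'$ is not constant on $[-1,1]$. Taking $b=0$ in~\eqref{eq:w} shows that $w\le1$.

\subsection{Relation between $d(G)$ and $h(V|G,C_\Delta)$}\label{app:local}

We prove Lemma~\ref{lem:local}. For $z,z'\in[0,\Delta]$ and $v\in\Delta\mathbb Z$, define
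\begin{align*}
m_{z,z'}(x)&=\int_0^1m'\bigl(x+z+s(z'-z)\bigr)\,ds,\\
q_\Delta(x|v)&=\min_{z,z'\in[0,\Delta]}q(x+z\,|\,v+z'),\\
w_\Delta(v)&=\inf_{b\in\Real,\ z,z'\in[0,\Delta]}\int\bigl(1-b\,m_{z,z'}(x)\bigr)^2q_\Delta(x|v)\,dx .
\end{align*}
Let $\omega_\Delta=\E\log w_\Delta(V_\Delta)$.

We first study $\omega_\Delta$. For a weight $q$ and a function $f$ with $0<\int f^2q<\infty$,
\begin{equation}
\min_b\int(1-bf)^2q=\int q-\frac{(\int fq)^2}{\int f^2q}. \label{eq:proj}
\end{equation}
As $\Delta\to0$, we have $m_{z,z'}\to m'$ uniformly on compact intervals and uniformly in $z,z'$. By~\eqref{eq:proj}, $\min_b\int_{-1}^1(1-bm_{z,z'})^2dx$ is bounded away from zero for all small $\Delta$. Together with~\eqref{eq:qlow}, this gives
\begin{equation}
-c_3(1+v^2)\le\log w_\Delta(v_\Delta)\le0 \label{eq:dom}
\end{equation}
for all $v$ and all small $\Delta$, with $c_3$ independent of $\Delta$. In particular, $\omega_\Delta$ is finite.

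For fixed $v$, we also have $q_\Delta(\cdot|v_\Delta)\to q(\cdot|v)$ uniformly on compact intervals. Restricting the integral to $[-L,L]$ and using~\eqref{eq:proj}, we obtain
\[
\liminf_{\Delta\to0}w_\Delta(v_\Delta)\ge\min_b\int_{-L}^L(1-bm'(x))^2q(x|v)\,dx .
\]
By~\eqref{eq:proj} again, the right side tends to $w(v)$ as $L\to\infty$. Fatou's lemma applies because of~\eqref{eq:dom} and $\E V^2<\infty$. It gives $\liminf_{\Delta\to0}\omega_\Delta\ge\E\log w(V)$.

Now suppose that $d(G)\le\eps$. Put $z=\Theta-\Theta_\Delta\in[0,\Delta)$, and define the random function
\[
\zeta(x)=V-m(x+z)-G\bigl((\Theta_\Delta-x)/\kappa\bigr).
\]
We have $p(t|v)=\kappa\,q(v-\kappa t|v)$. Using~\eqref{eq:m} and substituting $x=\Theta_\Delta-\kappa r$ in the definition of $d(G)$ gives
\begin{equation}
\eps\ge\E\int\zeta(x)^2q(x+z|V)\,dx\ge\E\|\zeta\|^2, \label{eq:zeta}
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(q_\Delta(x|V_\Delta)\,dx)$.

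Condition on $(G,C_\Delta)$. This fixes both the norm and the last term of $\zeta$. Let $(V',z')$ be a conditionally independent copy of $(V,z)$, and let $\zeta'$ be the corresponding function. The terms involving $G$ cancel in the difference, leaving
\[
\zeta-\zeta'=(V-V')-(z-z')\,m_{z,z'} .
\]
Hence $\|\zeta-\zeta'\|^2\ge(V-V')^2w_\Delta(V_\Delta)$; if $V\ne V'$, take $b=(z-z')/(V-V')$ in the definition of $w_\Delta$. Since $\zeta$ and $\zeta'$ are conditionally i.i.d.,
\[
2\,w_\Delta(V_\Delta)\Var(V|G,C_\Delta)\le\E\bigl[\|\zeta-\zeta'\|^2\,\big|\,G,C_\Delta\bigr]\le2\E\bigl[\|\zeta\|^2\,\big|\,G,C_\Delta\bigr].
\]
By~\eqref{eq:zeta}, it follows that $\E[w_\Delta(V_\Delta)\Var(V|G,C_\Delta)]\le\eps$. The Gaussian maximum entropy bound and Jensen's inequality now give
\begin{align*}
h(V|G,C_\Delta)&\le\tfrac12\E\log\bigl(2\pi e\,w_\Delta(V_\Delta)\Var(V|G,C_\Delta)\bigr)-\tfrac12\omega_\Delta\\
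&\le\tfrac12\log(2\pi e\eps)-\tfrac12\omega_\Delta ,
\end{align*}
as claimed.

\begin{thebibliography}{99}

\bibitem{Sutivong}
A.~Sutivong, M.~Chiang, T.~M. Cover, and Y.-H. Kim, ``Channel capacity and state estimation for state-dependent Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1486--1495, 2005.

\bibitem{Tian}
C.~Tian, ``Amplification of the hidden Gaussian channel states,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.

\bibitem{BTS}
B.~Bandemer, C.~Tian, and S.~Shamai (Shitz), ``Gaussian state amplification with noisy state observations,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013, pp.~181--185, arXiv:1302.2178.

\bibitem{TBS}
C.~Tian, B.~Bandemer, and S.~Shamai (Shitz), ``Gaussian state amplification with noisy observations,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, pp.~4587--4597, 2015.

\bibitem{Xu}
Y.~Xu, T.~Guo, D.~Cao, and W.~Xu, ``Capacity-distortion tradeoff of noisy Gaussian state amplification,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023, pp.~1836--1841.

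\bibitem{Sumszyk}
O.~Sumszyk and Y.~Steinberg, ``Information embedding with reversible stegotext,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.

\bibitem{Grover}
P.~Grover, A.~B. Wagner, and A.~Sahai, ``Information embedding and the triple role of control,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, 2015, arXiv:1306.5018.

\bibitem{Chia}
Y.-K. Chia, R.~Soundararajan, and T.~Weissman, ``Estimation with a helper who knows the interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013, arXiv:1203.4311.

\bibitem{Linder}
T.~Linder and R.~Zamir, ``High-resolution source coding for non-difference distortion measures: The rate-distortion function,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.

\bibitem{Misra}
V.~Misra, V.~K. Goyal, and L.~R. Varshney, ``Distributed scalar quantization for computing: High-resolution analysis and extensions,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011, arXiv:0811.3617.

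\bibitem{Posner}
E.~C. Posner, ``Random coding strategies for minimum entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~4, 1975.

\bibitem{GP}
S.~I. Gelfand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp.~19--31, 1980.

\bibitem{Minero}
P.~Minero, S.~H. Lim, and Y.-H. Kim, ``A unified approach to hybrid coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, 2015.

\bibitem{Li}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, 2021, arXiv:1812.03616.

\bibitem{Kechris}
A.~S. Kechris, \emph{Classical Descriptive Set Theory}. New York: Springer, 1995.

\end{thebibliography}

\end{document}
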